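# Capacity of Self-Attention Mechanisms from a Single Perceptron Run

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-attention networks with bounded weight norms have statistical capacity that grows only logarithmically with the context length. This is the main theorem of Edelman, Goel, Kakade and Zhang (2022). We give a short, self-contained proof. One perceptron procedure corrects the rows of all the weight matrices, using the activations of its own current network as examples. It stops after few corrections, and counting the possible lists of corrections bounds the covering number of the entire network. The proof needs no covering theorem for linear classes, no Maurey sparsification, and no composition of covers across layers. Its constants are explicit, and it removes the logarithmic factors in the accuracy and the norms.

## 1 Introduction

A Transformer lets each of $T$ tokens interact with all the others, so one might expect long contexts to be statistically expensive. Edelman, Goel, Kakade and Zhang (2022), henceforth EGKZ, showed otherwise. Under spectral and $(2,1)$-norm constraints, the log-covering number of a Transformer of width $d$ on $m$ sequences scales as $\varepsilon^{-2}\log(dmT)$.

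Their proof assembles a cover in stages. A theorem of Zhang (2002) covers each row of a matrix, and Maurey's lemma covers the possible vectors of row norms. These combine into a cover of one matrix. Matrix covers are then nested within a layer, and layer covers are nested by induction on depth. This suggests a question: *can the whole network be covered in one step?*

We show that it can. The perceptron's mistake bound holds however its examples are chosen, so the examples may be the hidden activations of the very network being corrected. This replaces the nested covers. We also let successive corrections to a row have lengths $\delta,\sqrt3\,\delta,\sqrt5\,\delta,\dots$. The first $\nu$ odd numbers sum to $\nu^2$, so a row $u$ is corrected at most $\|u\|/\delta$ times. Adding over rows produces the $(2,1)$-norm directly, which replaces both Zhang's theorem and Maurey's lemma.

The complete proof consists of this counting lemma, an inequality for weighted averages, and one error recursion. It gives all three capacity bounds of EGKZ: for a general attention head, a Transformer head, and a deep Transformer. A few factors in their printed statements need repair. Appendix B lists them and proves that our dependence on large input norms is necessary. Their representation results and experiments are separate from the capacity theorem, and we do not revisit them.

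### 1.1 Related work

**Norm-based capacity bounds.** The layerwise covering scheme, and the allocation of error with exponent $2/3$ that we also use, appear in Bartlett, Foster and Telgarsky (2017). Ledent et al. (2021) and Hieu et al. (2024) build $\ell_\infty$ covers of deep networks from Zhang's theorem. The PAC-Bayesian analysis of Neyshabur, Bhojanapalli and Srebro (2018) treats all layers together, but has polynomial dependence on width.

**Bounds for Transformers.** Trauger and Tewari (2024) remove the dependence on $T$ under $\ell_1$-type constraints on the inputs or weights. Their $(2,1)$-norm case invokes the matrix lemma of EGKZ, and their deep bound reworks the same induction. Li et al. (2026) derive fast rates from such covers. Sakai and Imaizumi (2026) treat Schatten constraints, again layer by layer. Our perturbation estimates (Lemma 4.2 and Appendix A.3) are condensed forms of those in EGKZ. The new ingredient is the cover.

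**Mistake bounds and compression.** The potential argument for the perceptron is classical (Novikoff, 1962), as is describing a predictor by a list of mistakes (Floyd and Warmuth, 1995). The closest precedent is Zhang (2002), who uses mistake bounds to cover scalar linear classes on a fixed sample. We have not seen growing steps, or examples drawn from the current network, used to cover a deep class.

## 2 Background and notation

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. Matrices act on column vectors. Let $\|W\|_{\rm row}=\|W^\top\|_{2,1}$ be the sum of the Euclidean norms of the rows of $W$, and note that $\|W\|\le\|W\|_{\rm row}$. All norm bounds below are positive numbers.

Fix a sample $X^{(1)},\dots,X^{(m)}$. Each $X=(x_1,\dots,x_T)$ is a sequence of tokens in $\mathbb R^d$ with $\|x_t\|\le B_X$.

**Covering numbers.** Put
$$\operatorname{dist}(f,g)=\max_{i\le m}\|f(X^{(i)})-g(X^{(i)})\|.$$
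Then $\mathcal N_\infty(\mathcal F;\varepsilon)$ is the least size of a subset of $\mathcal F$ that comes within distance $\varepsilon$ of every member of $\mathcal F$.

**Generalization bounds.** For a bounded real-valued class and a bounded Lipschitz loss, an estimate $\log\mathcal N_\infty\le C/\varepsilon^2$ on all samples gives generalization error $\tilde O(\sqrt{C/m})$ by Dudley's integral. This standard fact motivates the bounds and is not used to prove them.

## 3 Attention modules

We use the architectures of EGKZ.

### 3.1 Attention

An *attention head* maps a sequence $X$ and a context $z$ to
$$
\phi_{\rm out}\Big(\sum_{t}\mathsf{Norm}(s)_t\,\phi_{\rm in}(x_t)\Big),\qquad s_t=\mathsf{Score}(x_t,z).
$$
Here $\mathsf{Norm}$ maps $\mathbb R^T$ to probability vectors. The class $\mathcal F_{\sf head}$ keeps $\phi_{\rm out}$ and $\mathsf{Norm}$ fixed, and lets $\mathsf{Score}\in\mathcal F_{\sf Score}$ and $\phi_{\rm in}\in\mathcal F_{\rm in}$ vary. For this class, each sample point includes a context $z^{(i)}$.

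### 3.2 Transformers

For $A\in\mathbb R^{d\times d}$, $V\in\mathbb R^{k\times d}$ and $Z=(z_1,\dots,z_T)$, define
$$
\mathsf{Att}_\tau(Z;A,V)=\sum_t\mathsf{softmax}(s)_t\,Vz_t,\qquad s_t=z_\tau^\top Az_t .
$$
Let $\sigma$ be a coordinatewise $L_\sigma$-Lipschitz activation with $\sigma(0)=0$. A *Transformer head* is the map $X\mapsto\sigma(\mathsf{Att}_\tau(X;A,V))$, for a fixed position $\tau$.

Let $\Pi$ be the projection onto the unit ball. Layer $i$ of a *depth-$L$ Transformer* replaces every token $z_\tau$ by
$$
\Pi\Big(C_i\,\sigma\big(\Pi(\mathsf{Att}_\tau(Z;A_i,V_i))\big)\Big),\qquad C_i\in\mathbb R^{d\times k}.
$$
The first layer receives $X$. The output is $w^\top z_{\texttt{[CLS]}}$ after layer $L$, where $\texttt{[CLS]}$ is one of the $T$ positions. In the notation of EGKZ, $A=W_QW_K^\top$, $V=W_V^\top$ and $C=W_C^\top$.

## 4 Capacity bounds

We state the bounds in order of increasing architectural detail, each with an overview of its proof. Appendix A has the complete proofs.

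### 4.1 Capacity of a general head

**Theorem 4.1** (EGKZ, Theorem 4.2). *Suppose that $\phi_{\rm out}$ is $L_{\rm out}$-Lipschitz and that $\|\phi_{\rm in}(x)\|\le B_{\rm in}\|x\|$ throughout $\mathcal F_{\rm in}$. Suppose that $\mathsf{Norm}$ is continuously differentiable, and that the absolute values of the entries of its Jacobian always sum to at most $C_{\sf Norm}$. Then for $\alpha\in[0,1]$,*
$$
\log\mathcal N_\infty(\mathcal F_{\sf head};\varepsilon)\le
\log\mathcal N_\infty\Big(\mathcal F_{\sf Score};\frac{\alpha\varepsilon}{C_{\sf Norm}L_{\rm out}B_{\rm in}B_X}\Big)
+\log\mathcal N_\infty\Big(\mathcal F_{\rm in};\frac{(1-\alpha)\varepsilon}{L_{\rm out}}\Big).
$$
*The covers on the right are taken on the $mT$ pairs $(x_t^{(i)},z^{(i)})$ and the $mT$ tokens $x_t^{(i)}$, respectively.*

**Proof overview.** This reduction is already elementary in EGKZ, and we keep their argument. It rests on the fact that averaging does not accumulate errors across tokens.

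**Lemma 4.2** (Averaging). *Let $\mathsf{Norm}$ be continuously differentiable, with Jacobian $J$ satisfying $\|Jh\|_1\le\kappa\|h\|_\infty$ everywhere and for all $h$. Put $p=\mathsf{Norm}(s)$ and $\hat p=\mathsf{Norm}(\hat s)$. Then for all vectors $u_t,\hat u_t$,*
$$
\Big\|\sum_tp_tu_t-\sum_t\hat p_t\hat u_t\Big\|\le\max_t\|u_t-\hat u_t\|+\kappa\,\|s-\hat s\|_\infty\max_t\|u_t\|.
$$
*For softmax one may take $\kappa=1$.*

### 4.2 Capacity of a Transformer head

**Theorem 4.3** (EGKZ, Corollary 4.5). *Let $\mathcal F_{\sf tf\text{-}head}$ consist of the Transformer heads with $\|A\|_{\rm row}\le\bar a$, $\|V\|_{\rm row}\le\bar v$ and $\|V\|\le v$. If $\|x_\tau\|\le q$ on the sample, then*
$$
\log\mathcal N_\infty(\mathcal F_{\sf tf\text{-}head};\varepsilon)\le
\frac{12(L_\sigma B_X)^2}{\varepsilon^2}\Big(\bar v^{2/3}+(qB_Xv\bar a)^{2/3}\Big)^3\log\big(2(d+k)mT+1\big).
$$

**Proof overview.** We combine Lemma 4.2 with a counting lemma that applies to any architecture.

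Consider a network $f_\theta$, defined for all tuples $\theta=(W_1,\dots,W_M)$ of matrices of fixed shapes, with $D$ rows in total. When the network is run on the sample, each matrix is applied to an ordered list of at most $N$ vectors, which we call its *inputs*. These lists may depend on the weights in any way.

Say that $\hat\theta$ *matches $\theta$ with tolerances $\eta_1,\dots,\eta_M$* if
$$
\|(W_j-\hat W_j)\hat z\|\le\eta_j\|\hat z\|\quad\text{for every $j$ and every input $\hat z$ of $\hat W_j$ in the network $f_{\hat\theta}$.}
$$

**Lemma 4.4** (Perceptron cover). *Let $\Theta$ be a set of tuples with $\|W_j\|_{\rm row}\le b_j$. Suppose there are constants $\rho_j>0$ such that*
$$
\operatorname{dist}(f_\theta,f_{\hat\theta})\le\sum_j\rho_j\eta_j \tag{1}
$$
*whenever a tuple $\hat\theta$ matches $\theta\in\Theta$ with tolerances $\eta_j$. Then*
$$
\log\mathcal N_\infty(\{f_\theta:\theta\in\Theta\};\varepsilon)\le\frac{12\,\Gamma^3}{\varepsilon^2}\log(2DN+1),
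\qquad\Gamma=\sum_j(\rho_jb_j)^{2/3}.
$$

For a Transformer, $N=mT$. The context length therefore enters only as the cost of naming the token used in a correction.

### 4.3 Capacity of multi-layer Transformers

Let $\mathcal F^{(L)}$ be the class of depth-$L$ Transformers in which $\|w\|\le B_w$, and $A_i,V_i,C_i$ have spectral norms at most $a_i,v_i,c_i$ and row norms at most $\bar a_i,\bar v_i,\bar c_i$. Define activation radii and amplification factors by
$$
r_1=B_X,\qquad r_i'=\min\{1,v_ir_i\},\qquad r_{i+1}=\min\{1,L_\sigma c_ir_i'\},\qquad
\alpha_i=\prod_{j=i+1}^LL_\sigma c_jv_j(1+2a_j).
$$

**Theorem 4.5** (Main theorem; EGKZ, Theorem A.17). *With $D=L(2d+k)+1$,*
$$
\log\mathcal N_\infty(\mathcal F^{(L)};\varepsilon)\le\frac{12\,\Gamma^3}{\varepsilon^2}\log(2DmT+1),
$$
*where*
$$
\Gamma=(B_wr_{L+1})^{2/3}+\sum_{i=1}^L(B_wL_\sigma\alpha_i)^{2/3}
\Big[(r_i'\bar c_i)^{2/3}+(c_ir_i\bar v_i)^{2/3}+(c_iv_ir_i^3\bar a_i)^{2/3}\Big].
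$$

**Corollary 4.6** (EGKZ, Theorem 4.7). *Suppose that every spectral bound is at most $C_2$ and every row-norm bound is at most $C_{2,1}$. Put $K=\max\{2,C_2,L_\sigma\}$. For $B_X\le1$,*
$$
\log\mathcal N_\infty(\mathcal F^{(L)};\varepsilon)\le K^{O(L)}\,\frac{B_X^2B_w^2C_{2,1}^2}{\varepsilon^2}\,\log\big((d+k)mT\big).
$$
*For $B_X>1$ the same holds with $B_X^6$ in place of $B_X^2$.*

The exponent $6$ cannot be lowered (Proposition B.1).

**Proof overview.** We follow the largest token error through one forward pass. This gives (1), and a single application of Lemma 4.4 finishes the proof.

The same method handles several variants.

**Positional embeddings.** Adding fixed embeddings of norm at most $B_P$ increases the token bounds $B_X$ and $q$ by $B_P$.

**Parallel heads.** For a sum of $H$ heads, the estimates (1) add. Theorem 4.3 then holds with its parenthesis summed over the heads, and with $H(d+k)$ in place of $d+k$.

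**Shared weights.** Lemma 4.4 does not require the matrices to act in any order. If all layers share $(A,V,C)$, it applies with $N=LmT$, and with the coefficient $\rho$ of each matrix summed over its $L$ uses.

## 5 Conclusion and future work

On a given sample, a bounded-norm Transformer is determined to accuracy $\varepsilon$ by $O(\varepsilon^{-2})$ corrections. Each names a row, a sequence, a token and a sign, which accounts for the factor $\log(dmT)$. The exponential dependence on depth comes entirely from the forward estimate (1). Any improvement of that estimate for a narrower class of networks would pass directly into the capacity bound.

## Appendix A: Proofs of the capacity bounds

### A.1 The two lemmas

**Proof of Lemma 4.2.** Integrating the Jacobian along the segment from $s$ to $\hat s$ gives $\|p-\hat p\|_1\le\kappa\|s-\hat s\|_\infty$. Now apply the triangle inequality to
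$$\sum_t\hat p_t(u_t-\hat u_t)+\sum_t(p_t-\hat p_t)u_t.$$
For softmax, $(Jh)_t=p_t(h_t-\mathbb E_ph)$. Hence $\|Jh\|_1=\mathbb E_p|h-\mathbb E_ph|\le\sqrt{\operatorname{Var}_ph}\le\|h\|_\infty$. ∎

**Proof of Lemma 4.4.** Set
$$n_j=\frac{12\,\Gamma^2(\rho_jb_j)^{2/3}}{\varepsilon^2},\qquad \delta_j=\frac{b_j}{n_j}.$$
Fix $\theta\in\Theta$ and start from $\hat\theta=0$. For a row $\hat u$ of $\hat W_j$, let $u$ be the corresponding row of $W_j$, let $\nu$ be the number of corrections that this row has received so far, and put $\gamma=\delta_j\sqrt{2\nu+1}$. Repeat the following step for as long as possible.

> Run $f_{\hat\theta}$ on the sample. Find a row $\hat u$, an input $\hat z$ of its matrix, and a sign such that $\pm\langle u-\hat u,\hat z\rangle>\gamma\|\hat z\|$. Add $\pm\gamma\hat z/\|\hat z\|$ to $\hat u$.

*The run is short.* A correction lowers $\|u-\hat u\|^2$ by at least $2\gamma^2-\gamma^2=(2\nu+1)\delta_j^2$. So after $\nu$ corrections to this row,
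$$
0\le\|u-\hat u\|^2\le\|u\|^2-\nu^2\delta_j^2. \tag{2}
$$
In particular $\nu\delta_j\le\|u\|$. Summing over rows, $\hat W_j$ receives at most $b_j/\delta_j=n_j$ corrections. The run therefore ends within $n=\sum_jn_j=12\Gamma^3/\varepsilon^2$ steps.

*The result is accurate.* At the end, take a nonzero input $\hat z$ of $\hat W_j$. By the stopping rule and (2), the error $e=|\langle u-\hat u,\hat z\rangle|/\|\hat z\|$ of a row is at most both $\gamma$ and $\|u\|$. If $\nu=0$, then $e^2\le\delta_j\|u\|$. If $\nu\ge1$, then $e^2\le3\nu\delta_j^2\le3\delta_j\|u\|$. Summing over rows shows that $\hat\theta$ matches $\theta$ with tolerances $\eta_j=\sqrt{3\delta_jb_j}=b_j\sqrt{3/n_j}$. By (1),
$$
\operatorname{dist}(f_\theta,f_{\hat\theta})\le\sum_j\frac{\varepsilon\,(\rho_jb_j)^{2/3}}{2\Gamma}=\frac\varepsilon2 .
$$

*There are few results.* Record each step by its row, the position of $\hat z$ in the input list, and its sign. There are at most $2DN$ such symbols. Padding with blanks, there are at most $(2DN+1)^n$ records.

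A record determines $\hat\theta$ without reference to $\theta$. Indeed, by induction the earlier symbols determine the current weights and counters, and hence the vector $\hat z$ and the length $\gamma$ to which the next symbol refers. Two members of $\Theta$ with the same record are therefore within distance $\varepsilon$ of each other. Choosing one member for each record that occurs gives the cover. ∎

### A.2 Single heads

**Proof of Theorem 4.1.** Take covers of $\mathcal F_{\sf Score}$ and $\mathcal F_{\rm in}$ at the stated radii, and form one head from each pair of their elements. Lemma 4.2 applies with $\kappa=C_{\sf Norm}$ and $\|u_t\|\le B_{\rm in}B_X$. After applying $\phi_{\rm out}$, every head is within $(1-\alpha)\varepsilon+\alpha\varepsilon$ of one of these. ∎

**Proof of Theorem 4.3.** The inputs of both matrices are the $mT$ tokens. If $(\hat A,\hat V)$ matches $(A,V)$, then the values differ by at most $B_X\eta_V$ and the scores by at most $qB_X\eta_A$. Since $\|Vx_t\|\le vB_X$, Lemma 4.2 gives (1) with $\rho_V=L_\sigma B_X$ and $\rho_A=L_\sigma qvB_X^2$. Apply Lemma 4.4. ∎

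### A.3 Multi-layer Transformers

**Proof of Theorem 4.5.** Give the inner and outer projections of layer $i$ the radii $r_i'$ and $r_{i+1}$ in place of $1$. This changes no member of $\mathcal F^{(L)}$ on the sample, because by induction the vectors being projected have norms at most $v_ir_i$ and $L_\sigma c_ir_i'$. Now, for *arbitrary* weights, the tokens entering layer $i$ have norm at most $r_i$, and the inputs of $C_i$ have norm at most $L_\sigma r_i'$.

Treat $w^\top$ as a matrix with one row. Let $\hat\theta$ match a tuple $\theta$ from the class. If a matrix has corresponding inputs $z$ and $\hat z$ in the two networks, then
$$
\|Wz-\hat W\hat z\|\le\|W\|\,\|z-\hat z\|+\eta_W\|\hat z\|. \tag{3}
$$

Let $\Delta_i$ be the largest distance between corresponding tokens entering layer $i$. We drop the layer index from the other quantities. By (3), the values differ by at most $v\Delta_i+r\eta_V$, and the scores differ by at most
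$$
\|z_\tau-\hat z_\tau\|\,\|Az_t\|+\|\hat z_\tau\|\,\|Az_t-\hat A\hat z_t\|\le2ar\Delta_i+r^2\eta_A .
$$
Since $\|Vz_t\|\le vr$, Lemma 4.2 bounds the distance between the attention outputs by
$$v(1+2ar^2)\Delta_i+r\eta_V+vr^3\eta_A.$$
Projection onto a ball is $1$-Lipschitz, so (3) applied to $C$ gives
$$
\Delta_{i+1}\le L_\sigma cv(1+2ar^2)\,\Delta_i+L_\sigma\big(r'\eta_C+cr\,\eta_V+cvr^3\eta_A\big).
$$

Unroll this recursion, using $\Delta_1=0$ and $r_j\le1$ for $j\ge2$. Then apply (3) to $w^\top$:
$$
\operatorname{dist}(f_\theta,f_{\hat\theta})\le r_{L+1}\eta_w+\sum_{i=1}^LB_wL_\sigma\alpha_i\big(r_i'\eta_{C_i}+c_ir_i\eta_{V_i}+c_iv_ir_i^3\eta_{A_i}\big).
$$
This is (1). Lemma 4.4 with $N=mT$ proves the theorem. ∎

Omitting the readout step covers the full sequence of output tokens, in the largest-token distance. In that case the first term of $\Gamma$ is dropped and $B_w$ is replaced by $1$.

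**Proof of Corollary 4.6.** We have $\alpha_i\le K^{6L}$, $\;r_i,r_i'\le K^{3L}B_X$, and $r_i\le\max\{1,B_X\}$. Since $\|C_L\|\le\|C_L\|_{\rm row}$, we may assume $c_L\le C_{2,1}$, so that $r_{L+1}\le KC_{2,1}r_L'$. Each of the $3L+1$ terms of $\Gamma$ is thus at most
$$\big(K^{O(L)}\max\{1,B_X\}^2B_XB_wC_{2,1}\big)^{2/3}.$$
The factor $(3L+1)^3$ and the dependence of the logarithm on $L$ are absorbed into $K^{O(L)}$. ∎

## Appendix B: Comparison with the original statements

**Single heads.** Theorem 4.1 is their Theorem 4.2 unchanged. Their proof of Corollary 4.5 assumes $q=1$, and ends with the bound of Theorem 4.3 up to constants and logarithms. Their main-text display omits the inner factor $B_X$. That display follows from ours whenever $qB_X\le1$.

**The query–key constraint.** We constrain the $d\times d$ query–key product, as their proof does. Its orientation does not matter. If $\|A^\top\|_{\rm row}$ is bounded instead, write the score as $z_t^\top(A^\top z_\tau)$ and use the same estimates.

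**The detailed deep bound.** The printed Theorem A.17 needs three bookkeeping repairs.

1. The product defining $\alpha_i$ should run over $j>i$, as their own recursion gives. Trauger and Tewari (2024) also state it this way.
2. The layer terms should carry the factor $B_w$ that appears in the last step of their proof.
3. The term for $C_i$ should carry a factor $L_\sigma$, which bounds the norm of its inputs.

With these repairs and $B_X\le1$, our $\Gamma$ is term by term no larger than theirs. It has $1+2a_j$ in place of $1+4a_j$, and omits their factors $d^{2/3}$ and $k^{2/3}$.

**The simplified deep bound.** Their $(C_2L_\sigma)^{O(L)}$ abbreviates powers of $L_\sigma C_2^2(1+4C_2)$, so its base has to be understood as bounded away from $1$. Our $K$ makes this explicit, and $K\le C_2L_\sigma$ whenever $C_2,L_\sigma\ge1$ and $C_2L_\sigma\ge2$.

Their layer estimates assume tokens of norm at most $1$. For large tokens, the factor $B_X^2$ printed in their Theorem 4.7 is too small, as the following example shows.

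**Proposition B.1.** *Let $B\ge1$ be an integer. Take $L=1$, $T=3$, $m=B^6$, $d=k=m+2$ and $\sigma=\mathrm{id}$, and let all weight bounds equal $1$. There is a sample with $B_X=B$ on which*
$$\log\mathcal N_\infty(\mathcal F^{(1)};1/4)\ge B^6\log2.$$

*Proof.* Name the standard basis $e_1,\dots,e_m,e,e'$. Let $X^{(i)}$ consist of the $\texttt{[CLS]}$ token $Be$ and the two tokens $\pm B(e_i+e')/\sqrt2$. For $\xi\in\{\pm1\}^m$, take
$$
A=\frac1{\sqrt m}\,e\Big(\sum_i\xi_ie_i\Big)^{\!\top},\qquad V=C=e'e'^\top,\qquad w=e'.
$$
All spectral and row norms equal $1$. On $X^{(i)}$, the scores seen from $\texttt{[CLS]}$ are $0$ and $\pm h\xi_i$, where $h=1/(\sqrt2B)$. The attention output is
$$
\xi_i\,\frac{\sqrt2B\sinh h}{1+2\cosh h}\,e'.
$$
Since $\sinh h\ge h$ and $\cosh h<3/2$, the network's output has sign $\xi_i$ and absolute value greater than $1/4$. These $2^m$ networks are therefore at pairwise distances greater than $1/2$, and no ball of radius $1/4$ contains two of them. ∎
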